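\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\fb}{\bar f}
\newcommand{\Fb}{\bar F}
\newcommand{\gb}{\bar g}
\newcommand{\gt}{\widetilde g}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Reg}{\mathrm{Reg}}
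\newcommand{\dd}[2]{\left\langle #1,#2\right\rangle}

\title{Stochastic Optimization with Multiple Objectives\\ without Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an expected convex loss subject to thresholds on $m$ other expected convex losses, all known only through samples. We assume neither a strictly feasible point nor the existence of Lagrange multipliers, and our bounds do not depend on the dimension. Our first algorithm makes one pass over $T$ samples. With probability $1-\delta$, its suboptimality and its constraint violation are both $O(\sqrt{\log(m/\delta)/T})$. This is minimax optimal in $T$, $m$ and $\delta$ jointly, and it removes the factor $\log T$ from the best previous high-probability bound. Our second algorithm allows an arbitrary oblivious sequence of objectives. It has regret $O(\sqrt T)$ and violates the expected constraints by only $O(\sqrt{\log(mt/\delta)/t})$ in \emph{every} round $t$. Earlier guarantees of this generality control only sums in which the violations of different rounds can cancel.
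\end{abstract}

\section{Introduction}
A decision made from data usually has to meet several criteria, none of which is known exactly. Mahdavi, Yang and Jin~\cite{myj} proposed to minimize one expected loss while holding $m$ others below given thresholds. Their main theorem states that a stochastic primal-dual method reaches error $O(1/\sqrt T)$ in all the losses with high probability. It requires a strictly feasible point (Slater's condition) and a known upper bound on the optimal dual variables, and its constant grows polynomially with that bound and with $m$. It also concerns only the average of the iterates. Two applications show why these restrictions matter.

\par\textbf{Neyman--Pearson Classification.} One minimizes a convex surrogate of one type of error while capping the other type, possibly on each of many subpopulations. The most useful caps are close to the smallest achievable ones. There the Slater margin vanishes and the dual variables can be arbitrarily large.

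\par\textbf{Investment under Risk Limits.} An investor rebalances in each period and must keep several expected exposures below fixed limits. The limits apply to each portfolio that is held. An excess in one period is not repaired by slack in the next.

In this paper we remove these restrictions, assuming about the feasible set only that it is nonempty. Theorem~\ref{thm:1} gives the rate $\sqrt{\log(m/\delta)/T}$, which Theorem~\ref{thm:lower} shows to be optimal up to a numerical constant. If a Slater point does exist, Theorem~\ref{thm:2} gives exact feasibility at the optimal price, without knowledge of the margin. Theorem~\ref{thm:3} treats objectives that change arbitrarily over time and makes every submitted solution nearly feasible.

Much has been proved since~\cite{myj}. The $O(1/\sqrt T)$ bounds of~\cite{ynw,wyn,bdl} still depend on a Slater margin or on the multipliers, and the level-set method of~\cite{lin} depends on a related condition number. Switching methods avoid multipliers, but their high-probability guarantees for accuracy $\eps$ take $\widetilde O(\eps^{-4})$~\cite{lz} or $\widetilde O(\eps^{-3})$~\cite{luo} oracle calls. The closest results are two recent ones, both stated for one constraint and both free of Slater's condition. Yu, Lee and Lee~\cite{yll} obtain, with high probability, regret $O(\sqrt T)$ and a signed total violation of order $\sqrt T\log(T/\delta)$. Aggarwal~\cite{agg} obtains, in expectation, regret $O(\sqrt T)$ and a bound $O(\sqrt{T\log T})$ on the largest signed sum over an interval, and proves that this logarithm is necessary in expectation. The table lists leading terms, with sums divided by $T$.

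\begin{center}\small
\begin{tabular}{lllll}
\hline
 & Slater & Violation & Measured on & Type\\
\hline
Mahdavi et al.~\cite{myj} & needed & $\mathrm{poly}(m,\|\bl_*\|)\sqrt{\log(m/\delta)/T}$ & final solution & high prob.\\
Yu, Lee and Lee~\cite{yll} & no & $\log(T/\delta)/\sqrt T$ & signed sum & high prob.\\
Aggarwal~\cite{agg} & no & $\sqrt{\log T/T}$ & signed interval sums & expectation\\
Theorem~\ref{thm:1} & no & $\sqrt{\log(m/\delta)/T}$ & final solution & high prob.\\
Theorem~\ref{thm:3} & no & $\sqrt{\log(mt/\delta)/t}$ & every round $t$ & high prob.\\
\hline
\end{tabular}
\end{center}

Our gains are statistical, and they cost computation. As in~\cite{myj}, the learner receives the sampled functions. We evaluate each of them at several points, whereas the algorithms of~\cite{myj,yll,agg} use one point. The results of~\cite{agg} also cover adaptive adversaries and heavy-tailed noise, which we do not.

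Other bounds that forbid cancellation address different problems. Sinha and Vaze~\cite{sv} compete only with points that satisfy every realized constraint, and in our setting there may be none. Methods based on confidence sets~\cite{hca,sy} use weaker feedback than ours, but pay for the dimension or for the complexity of the constraint class. If the mean constraint may change adversarially, regret and the sum of positive violations cannot both be sublinear~\cite{agg}. To our knowledge, Theorem~\ref{thm:3} is the first dimension-free $\widetilde O(\sqrt T)$ bound on both quantities for changing objectives and general convex i.i.d.\ constraints.

\par\textbf{Outline.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:reduction} explains what two natural reductions lose. Section~\ref{sec:main} contains the algorithms, the theorems and their proofs, and Section~\ref{sec:conclusion} lists what remains open.

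\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation} We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and $|\bl|=\sum_i\lambda^i$ for $\bl\in\R^m_+$. The domain $\B\subset\R^d$ is compact and convex with diameter at most $D$. The projection onto it is $\Pi$, and $\w_0\in\B$ is a fixed point. Throughout, $m\ge1$ and $0<\delta\le1/2$. Subgradients and minimizers are selected measurably.

\paragraph{Statement of the Problem} In round $t$ the learner submits $\w_t\in\B$ and then receives convex functions $f_t^0,f_t^1,\dots,f_t^m$ on $\B$. In the \emph{stochastic model}, which is that of~\cite{myj}, these tuples are i.i.d.\ with means $\fb_0,\dots,\fb_m$. Given thresholds $\gamma_i$, the target is
\[
\w_*\in\arg\min_{\w\in\W}\fb_0(\w),\qquad \W=\{\w\in\B:\ \fb_i(\w)\le\gamma_i,\ i\in[m]\}.
\]
In the \emph{oblivious model} the tuples are independent across rounds, but only $(f_t^1,\dots,f_t^m)$ need be identically distributed. This covers the stochastic model as well as any sequence of objectives fixed in advance. The regret is
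\[
\Reg_T=\sum_{t=1}^Tf^0_t(\w_t)-\min_{\w\in\W}\sum_{t=1}^Tf_t^0(\w).
\]

\begin{assumption}\label{ass:1}
The set $\W$ is nonempty. At every $\w\in\B$, each $f_t^i$ has a subgradient $\nabla f_t^i(\w)$ of norm at most $L$. Moreover $|f_t^i(\w)-\gamma_i|\le G$ for $i\in[m]$, where $G\ge LD$.
\end{assumption}

This assumption is in force throughout. Theorems are stated in the original units. In the algorithms and their analysis we rescale $\B$ by $1/D$, divide $f_t^0$ by $LD$, and put $g_t^i=(f_t^i-\gamma_i)/G$. The diameter, all subgradient norms and all $|g_t^i|$ are then at most $1$. We write
\[
g_t=(g_t^1,\dots,g_t^m),\qquad \gb^i=\E g_t^i,\qquad v(\w)=\max\{0,\gb^1(\w),\dots,\gb^m(\w)\}.
\]
In the stochastic model we also use $F_t=f_t^0-f_t^0(\w_0)$, which takes values in $[-1,1]$, its mean $\Fb$, and $F_*=\Fb(\w_*)$.

\paragraph{Standard Tools} We rely on the following facts; see~\cite{cbl,zink} for the first three.
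\begin{itemize}
\item[(A)] \emph{Hoeffding--Azuma.} Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_k)$ and lie in a fixed interval of length $c$. Then $\sum_k(Z_k-\E[Z_k\mid\mathcal F_{k-1}])$ exceeds $c\sqrt{n\ell/2}$ with probability at most $e^{-\ell}$. The same holds for its negative.
\item[(B)] \emph{Gradient step.} If $h$ is convex, $\uu,\w\in\B$, $\rho>0$ and $\uu^+=\Pi(\uu-\nabla h(\uu)/\rho)$, then
\[
h(\uu)-h(\w)\le\frac\rho2\left(\|\uu-\w\|^2-\|\uu^+-\w\|^2\right)+\frac{\|\nabla h(\uu)\|^2}{2\rho}.
\]
Hence, for subgradients of norm at most $c$, online gradient descent with $\rho=c\sqrt n$ has regret at most $c\sqrt n$ over at most $n$ rounds.
\item[(C)] \emph{Exponential weights.} For $K$ experts with gains in an interval of length $c$, the rate $c^{-1}\sqrt{8\ln K/n}$ gives regret at most $c\sqrt{(n/2)\ln K}$ over $n$ rounds.
\item[(D)] \emph{Ville's inequality.} A nonnegative supermartingale with constant initial value $X_0>0$ ever exceeds $e^\ell X_0$ with probability at most $e^{-\ell}$.
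\end{itemize}

\section{Two Reductions and What They Lose}\label{sec:reduction}
\subsection{Projection onto an Estimated Domain}
One could replace each $\gb^i$ by a sample mean and optimize over the resulting set. The usual justification is that every point of that set is nearly feasible. This requires uniform convergence, which for convex Lipschitz functions can take a number of samples proportional to the dimension~\cite{ssss,feldman}. We therefore arrange that a point is tested only on a sample that played no part in producing it.

\subsection{Search for the Optimal Level}
Level methods~\cite{lnn,lin} avoid multipliers by working with
\begin{equation}\label{eq:H}
H(r)=\min_{\w\in\B}\max\{\Fb(\w)-r,\ \gb^1(\w),\dots,\gb^m(\w)\}.
\end{equation}
This function is continuous and nonincreasing, $H(F_*)\le0$, and $H(r)\to\infty$ as $r\to-\infty$. Given a level $r$ with $r\le F_*+O(\eps)$ and $H(r)\le O(\eps)$, it is enough to solve~\eqref{eq:H}, whose dual variable lies in the simplex. The difficulty is to find $r$. A search makes a number of tests that grows as $\eps\to0$, and it pays for them with fresh samples or with a union bound. We will choose $r$ so that the analysis involves only a constant number of tests.

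\section{Primal-Dual Algorithms without a Dual Bound}\label{sec:main}
We begin with the stochastic model. The building block is stochastic mirror descent for a minimax problem~\cite{njls}. Given $n$ successive tuples $h_t=(h_t^0,\dots,h_t^m)$ of convex functions, start from $\x_1=\w_0$ and the uniform distribution $p_1$ on $\{0,\dots,m\}$, and iterate
\[
\x_{t+1}=\Pi\Big(\x_t-\frac1{2\sqrt n}\sum_{i=0}^mp_t^i\nabla h_t^i(\x_t)\Big),\qquad
p_{t+1}^i\propto p_t^i\exp\Big(\sqrt{\tfrac{\ln(m+1)}{2n}}\;h_t^i(\x_t)\Big).
\]
We denote the output $\frac1n\sum_{t=1}^n\x_t$ by $\PD(h_t^0,\dots,h_t^m)$. For $T\ge3$ put
\begin{equation}\label{eq:eps}
n=\lfloor T/3\rfloor,\qquad \ell=\ln\frac{4(m+2)}{\delta},\qquad \eps=11\sqrt{\ell/n}.
\end{equation}

Algorithm~\ref{alg:1} first computes one candidate for each scale of the unknown multiplier. It then uses the candidates to choose a level, and finally solves~\eqref{eq:H} at that level. The linear program in the second stage may overfit, so we keep only its value and discard its solution.

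\begin{algorithm}[ht]
\caption{Three-Stage Primal-Dual Optimization}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: $T$ and $\delta$. Define $n,\ell,\eps$ by~\eqref{eq:eps}. If $\eps\ge1$, return $\w_0$.
\STATE Let $\Theta=\{2^{-j}:0\le j\le\lceil\log_2(2/\eps)\rceil\}$.
\STATE On samples $1,\dots,n$, compute in parallel for all $\theta\in\Theta$
\[
\z_\theta=\PD(\theta F_t,\ \theta F_t+g_t^1,\dots,\theta F_t+g_t^m).
\]
\STATE Let $\widehat F,\widehat g^i$ be the means of $F_t,g_t^i$ over samples $n+1,\dots,2n$. Minimize over probability vectors $q$ on $\Theta$ to get
\[
\rh=\min\Big\{\sum_\theta q_\theta\widehat F(\z_\theta):\ \sum_\theta q_\theta\widehat g^i(\z_\theta)\le8\eps,\ i\in[m]\Big\}.
\]
If this program is infeasible, set $\rh=0$.
\STATE On samples $2n+1,\dots,3n$, compute and return $\wh_T=\PD(F_t-\rh,\ g_t^1,\dots,g_t^m)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:1}
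In the stochastic model, with $\eps$ as in~\eqref{eq:eps}, the output of Algorithm~\ref{alg:1} satisfies, with probability at least $1-\delta$,
\[
\fb_0(\wh_T)-\fb_0(\w_*)\le13LD\,\eps\qquad\text{and}\qquad \fb_i(\wh_T)-\gamma_i\le10G\,\eps,\quad i\in[m].
\]
\end{thm}

Exact feasibility follows by tightening the thresholds, as in~\cite{myj}. We say that the problem has \emph{margin} $\zeta>0$ if some $\w^\circ\in\B$ has $\fb_i(\w^\circ)\le\gamma_i-\zeta$ for all $i\in[m]$. The algorithm is given neither $\zeta$ nor $\w^\circ$.

\begin{thm}\label{thm:2}
In the stochastic model, run Algorithm~\ref{alg:1} with thresholds $\gamma_i-20G\eps$ and normalizing constant $2G$. If the problem has margin $\zeta\ge20G\eps$, then with probability at least $1-\delta$,
\[
\wh_T\in\W\qquad\text{and}\qquad\fb_0(\wh_T)-\fb_0(\w_*)\le\left(13+20G/\zeta\right)LD\,\eps.
\]
\end{thm}

We next consider the oblivious model. The learner must now keep moving, and each new solution has to be checked against the same stored constraints. Algorithm~\ref{alg:2} does this on a grid whose rows are rounds and whose columns are stored samples. Gradient steps on the objectives pass down the columns, and primal-dual steps on the constraints pass along the rows. Each cell averages the two points that reach it. Nothing passes from right to left, so every point in column $k$ is independent of the $k$th stored sample, however often that sample has been used.

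Within a row we use known devices. Exponential multipliers appear in~\cite{sv}. Subtracting a term $\tau$ in the dual update to pay for adaptive step sizes is due to~\cite{yll}, and a dual rate of order $\sqrt{\log n/n}$ is used in~\cite{agg}. Chaining online learners is reminiscent of online boosting~\cite{bhkl}. What we add is the grid coupling, which gives each round its own multipliers, and the averaging over random orders, which gives high-probability regret without a further logarithm.

\begin{algorithm}[ht]
\caption{Primal-Dual Optimization on a Grid}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: $\delta$. Submit $\w_0$ in rounds $1$ and $2$.
\FOR{$n=1,2,4,\dots$ (epoch $n$ consists of rounds $2n+1,\dots,4n$)}
\STATE Set $\ell_n=\ln(12mn^4/\delta)$, $\alpha=\sqrt{\ell_n/n}$, $\kappa=\sqrt{2n}$ and $N=\lceil n\ell_n\rceil$.
\STATE If $\alpha>1/6$, spend the epoch on gradient descent on $f_t^0$ with step $1/\kappa$, and go to the next epoch.
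\STATE Create $N$ copies. Each independently draws a uniformly random sequence $\pi(1),\dots,\pi(n)$ of distinct elements of $[2n]$, and sets $\gt_k=g_{\pi(k)}$ and $\x_{2n+1,k}=\w_0$ for $k\in[n]$.
\FOR{$t=2n+1,\dots,4n$}
\STATE In each copy set $\y_{t,1}=\w_0$, $\bl_{t,1}=(\alpha/m)\one$, $\rho_{t,0}=0$, and for $k=1,\dots,n$ compute
\begin{align*}
\rho_{t,k}&=\big(\rho_{t,k-1}^2+|\bl_{t,k}|^2\big)^{1/2},\qquad \tau_{t,k}=|\bl_{t,k}|/\rho_{t,k},\\
\uu_{t,k}&=(\kappa\,\x_{t,k}+\rho_{t,k}\,\y_{t,k})/(\kappa+\rho_{t,k}),\\
\y_{t,k+1}&=\Pi\Big(\uu_{t,k}-\rho_{t,k}^{-1}\textstyle\sum_i\lambda_{t,k}^i\nabla\gt_k^i(\uu_{t,k})\Big),\\
\lambda_{t,k+1}^i&=\lambda_{t,k}^i\Big(1+\alpha\big(\gt_k^i(\uu_{t,k})-2\alpha-\tau_{t,k}\big)\Big),\qquad i\in[m].
\end{align*}
\STATE Submit $\w_t$, the average of $\uu_{t,k}$ over all $k\in[n]$ and all copies.
\STATE Receive $f_t^0$ and $g_t$. In each copy set $\x_{t+1,k}=\Pi\big(\uu_{t,k}-\nabla f_t^0(\uu_{t,k})/\kappa\big)$ for $k\in[n]$.
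\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:3}
In the oblivious model, with probability at least $1-\delta$, Algorithm~\ref{alg:2} satisfies simultaneously for all $t\ge1$
\[
\Reg_t\le18LD\sqrt t\qquad\text{and}\qquad\max_{i\in[m]}\big(\fb_i(\w_t)-\gamma_i\big)\le68G\sqrt{\frac{\ln(mt/\delta)}{t}}.
\]
Also $\E\,\Reg_T\le18LD\sqrt T$ for every $T$. The violation bound and the expected regret bound remain true with a single copy, $N=1$.
\end{thm}

\begin{remark}
Summing over rounds bounds the violation without cancellations:
\[
\sum_{t=1}^T\max_{i\in[m]}\big[\fb_i(\w_t)-\gamma_i\big]_+\le136G\sqrt{T\ln(mT/\delta)}.
\]
This is of smaller order than the bound of~\cite{yll} on the signed sum.
\end{remark}

The three parts of the next theorem show that Theorems~\ref{thm:1}, \ref{thm:2} and~\ref{thm:3}, respectively, are tight.

\begin{thm}\label{thm:lower}
Consider the stochastic model with $\B=[0,1]$ and $L=D=G=1$. Let $\delta\le1/16$ and $a=\min\{1,\sqrt{\ln(m/(8\delta))/T}\}$. Every algorithm that sees $T$ samples obeys the following.
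\begin{itemize}
\item[(i)] If on every instance, with probability at least $1-\delta$, its suboptimality and all its violations are at most $b$, then $b\ge a/2$.
\item[(ii)] Let $a/2\le\zeta\le1/4$. If on every instance with margin $\zeta$, with probability at least $1-\delta$, its output is feasible and has suboptimality at most $b$, then $b\ge a/(8\zeta)$.
\item[(iii)] Let $T\ge2^{20}$ and take $\delta=2T^{-1/4}$, so that $a$ has order $\min\{1,\sqrt{\ln(mT)/T}\}$. If $\E\,\Reg_T\le T^{3/4}$ on every instance, then for some instance and some $i$ we have $\frac1T\sum_t(\fb_i(\w_t)-\gamma_i)\ge a/2$ with probability at least $1/2$.
\end{itemize}
\end{thm}

\begin{remark}
For one constraint and Gaussian noise, the bound behind (iii) is due to Aggarwal~\cite{agg}, and we use the same change of measure. A lower bound with the factor $\log m$ appears in~\cite{agd}. Part (iii) does not conflict with Theorem~\ref{thm:1}. On the hard instance, small expected regret forces a failure probability that is polynomially small in $T$, and this produces the logarithm. At fixed confidence, Theorem~\ref{thm:1} shows that it disappears.
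\end{remark}

\subsection{Convergence Analysis}
We first prove Theorems~\ref{thm:1} and~\ref{thm:2}, with $n,\ell,\eps$ as in~\eqref{eq:eps}. Theorem~\ref{thm:1} is trivial when $\eps\ge1$, so we assume $\eps<1$. The first lemma is the standard guarantee for $\PD$.

\begin{lemma}\label{lem:pd}
Let $h_1,\dots,h_n$ be i.i.d.\ tuples of convex functions with values in $[-2,2]$, subgradients of norm at most $2$, and mean $\bar h$. With probability at least $1-(m+2)e^{-\ell}$, the output $\z$ of $\PD$ satisfies
\[
\max_i\bar h^i(\z)\le\min_{\w\in\B}\max_i\bar h^i(\w)+\eps.
\]
\end{lemma}
\begin{proof}
Let $\w$ attain the minimum and put $c=2\sqrt{2n\ell}$. We apply, in order, convexity together with (A), then (C), then (B), then (A). For every $i\in\{0,\dots,m\}$,
\begin{align*}
n\bar h^i(\z)&\le\sum_th_t^i(\x_t)+c\ \le\ \sum_t\dd{p_t}{h_t(\x_t)}+2c\\
&\le\sum_t\dd{p_t}{h_t(\w)}+2c+2\sqrt n\ \le\ \sum_t\dd{p_t}{\bar h(\w)}+3c+2\sqrt n.
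\end{align*}
Fact (A) was used $m+2$ times in all, and $3c+2\sqrt n\le(6\sqrt2+2)\sqrt{n\ell}\le n\eps$.
\end{proof}

The next lemma finds a good mixture of the candidates. It needs only two of the parallel runs to succeed.

\begin{lemma}\label{lem:mix}
With probability at least $1-2(m+2)e^{-\ell}$ there is a probability vector $q^\circ$, determined by the first $n$ samples, such that
\[
\sum_\theta q^\circ_\theta\Fb(\z_\theta)\le F_*+2\eps\qquad\text{and}\qquad\sum_\theta q_\theta^\circ v(\z_\theta)\le7\eps.
\]
\end{lemma}
\begin{proof}
Put $\Delta=\Fb-F_*$ and $\phi(\theta)=\min_{\w\in\B}\{\theta\Delta(\w)+v(\w)\}$. Since $\Delta\ge-1$, $v\ge0$ and $\Delta(\w_*)=v(\w_*)=0$, we have $-\theta\le\phi(\theta)\le0$. For each fixed $\theta$, Lemma~\ref{lem:pd} gives, with probability at least $1-(m+2)e^{-\ell}$,
\begin{equation}\label{eq:cand}
\theta\Delta(\z_\theta)+v(\z_\theta)\le\phi(\theta)+\eps.
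\end{equation}
Let $\vartheta$ be the largest element of $\Theta$ with $\phi(\vartheta)\ge-\eps$. The two smallest elements of $\Theta$ are at most $\eps$, so $\vartheta$ exists and $\vartheta/2\in\Theta$. As $\vartheta$ is not random, with the stated probability~\eqref{eq:cand} holds at $\vartheta/2$ and, if $\vartheta<1$, at $2\vartheta$.

Let $\va=\z_{\vartheta/2}$. From~\eqref{eq:cand} and the choice of $\vartheta$,
\[
\vartheta\Delta(\va)+2v(\va)\le2\eps,\qquad\vartheta\Delta(\va)+v(\va)\ge-\eps.
\]
Hence $v(\va)\le3\eps$ and $\vartheta\Delta(\va)\le2\eps$. If $\vartheta=1$, put all the mass on $\va$.

Otherwise let $\vb=\z_{2\vartheta}$. Since $\phi(2\vartheta)<-\eps$, inequality~\eqref{eq:cand} gives $2\vartheta\Delta(\vb)\le-v(\vb)$. If $v(\vb)\le4\eps$, put all the mass on $\vb$. If not, give weight $\beta=4\eps/v(\vb)$ to $\vb$ and $1-\beta$ to $\va$. The mixture of the values of $v$ is then at most $3\eps+4\eps$, and
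\[
2\vartheta\big[(1-\beta)\Delta(\va)+\beta\Delta(\vb)\big]\le4\eps-\beta v(\vb)=0.\qedhere
\]
\end{proof}

We now show that $\rh$ is a good level. It is known that the optimal \emph{value} of an empirical convex program admits dimension-free confidence bounds~\cite{gjn}. By monotonicity of $H$, we need such a bound at only one deterministic level.

\begin{lemma}\label{lem:level}
Condition on first-stage samples for which the conclusion of Lemma~\ref{lem:mix} holds. With probability at least $1-(m+2)e^{-\ell}$, we have $\rh\le F_*+3\eps$ and $H(\rh)\le9\eps$.
\end{lemma}
\begin{proof}
Here $t$ ranges over the second stage. Apply (A) to $\sum_\theta q_\theta^\circ F_t(\z_\theta)$ and to $\sum_\theta q_\theta^\circ g^i_t(\z_\theta)$ for $i\in[m]$. Except with probability $(m+1)e^{-\ell}$, each sample mean exceeds its expectation by at most $\sqrt{2\ell/n}\le\eps$. Then $q^\circ$ is feasible for the linear program, and $\rh\le F_*+3\eps$.

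Fix $r_0$ with $H(r_0)=9\eps$. By the minimax theorem there is a deterministic probability vector $p$ on $\{0,\dots,m\}$ such that
\[
\psi_t=p^0(F_t-r_0)+\sum_{i=1}^mp^ig_t^i\qquad\text{satisfies}\qquad\E\,\psi_t(\w)\ge9\eps\quad\text{for all }\w\in\B.
\]
Each $\psi_t$ is convex, has subgradients of norm at most $1$, and takes values in a fixed interval of length $2$. For the analysis only, let $\x_t$ be the iterates of online gradient descent on the $\psi_t$. By (B) and (A), except with probability $e^{-\ell}$,
\begin{equation}\label{eq:lowerval}
\min_{\w\in\B}\frac1n\sum_t\psi_t(\w)\ \ge\ \frac1n\sum_t\psi_t(\x_t)-\frac1{\sqrt n}\ \ge\ 9\eps-\sqrt{\frac{2\ell}n}-\frac1{\sqrt n}\ >\ 8\eps.
\end{equation}
On the other hand, an optimal solution $q$ of the linear program satisfies
\[
\sum_\theta q_\theta\,\frac1n\sum_t\psi_t(\z_\theta)\le p^0(\rh-r_0)+8\eps.
\]
Together with~\eqref{eq:lowerval} this forces $\rh>r_0$, and so $H(\rh)\le H(r_0)=9\eps$.
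\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Condition on the first two stages. Since $|\rh|\le1$, Lemma~\ref{lem:pd} applies to the third. On the events of the three lemmas,
\[
\max\{\Fb(\wh_T)-\rh,\ \gb^1(\wh_T),\dots,\gb^m(\wh_T)\}\le H(\rh)+\eps\le10\eps.
\]
Thus $v(\wh_T)\le10\eps$ and $\Fb(\wh_T)\le F_*+13\eps$. The total failure probability is at most $4(m+2)e^{-\ell}=\delta$. Returning to the original units gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We work in the original units. Since $20G\eps\le\zeta\le G$, the tightened constraint functions are bounded by $2G$. Put $\beta=20G\eps/\zeta$. The point $(1-\beta)\w_*+\beta\w^\circ$ meets the tightened thresholds, and its objective value is at most $\fb_0(\w_*)+\beta LD$. By Theorem~\ref{thm:1} for the tightened problem, $\fb_0(\wh_T)\le\fb_0(\w_*)+\beta LD+13LD\eps$, and the tightened thresholds are exceeded by at most $10\cdot2G\eps$. Hence $\wh_T\in\W$.
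\end{proof}

We turn to Theorem~\ref{thm:3}. From here on, $n$ denotes an epoch with $\alpha\le1/6$, and we write $\ell=\ell_n=\alpha^2n$. We renumber the rounds of the epoch as $t=1,\dots,2n$ and call their objectives $f_t$. These objectives are independent of the stored constraints $g_1,\dots,g_{2n}$, which keep their original indices.

Two properties of a copy follow from its definition. First, $|\gt_k^i-2\alpha-\tau_{t,k}|\le3$, so the multipliers stay positive. Second, induction on $t+k$ shows that
\begin{equation}\label{eq:causal}
\x_{t,k},\ \y_{t,k},\ \bl_{t,k},\ \rho_{t,k},\ \uu_{t,k}\quad\text{are functions of}\quad f_1,\dots,f_{t-1},\ \gt_1,\dots,\gt_{k-1}.
\end{equation}
Both guarantees will come from one deterministic inequality on rectangles of the grid.

\begin{lemma}\label{lem:rect}
In each copy, for all $\w\in\B$, $1\le M\le2n$ and $0\le K\le n$,
\[
\sum_{t\le M}\sum_{k\le K}\big(f_t(\uu_{t,k})-f_t(\w)\big)+\frac1\alpha\sum_{t\le M}|\bl_{t,K+1}|\ \le\ 2n+n\sqrt{2n}+Y_K,
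\]
where $Y_K=\sum_{k\le K}\sum_{t\le M}\dd{\bl_{t,k}}{\gt_k(\w)-2\alpha\one}$.
\end{lemma}
\begin{proof}
Put $U_{t,k}=\frac\kappa2\|\x_{t,k}-\w\|^2$ and $V_{t,k}=\frac12\rho_{t,k-1}\|\y_{t,k}-\w\|^2$. Fix a cell and drop the indices $(t,k)$ from $\uu,\bl,\rho,\tau$. We have $\rho-\rho_{t,k-1}\le|\bl|^2/\rho=|\bl|\tau$. Convexity of the squared norm and the bound on the diameter give
\[
\frac{\kappa+\rho}2\|\uu-\w\|^2\le U_{t,k}+\frac\rho2\|\y_{t,k}-\w\|^2\le U_{t,k}+V_{t,k}+\frac{|\bl|\tau}2.
\]
Apply (B) at $\uu$ to $f_t$ with parameter $\kappa$, and to $\dd{\bl}{\gt_k}$ with parameter $\rho$. The subgradient of the latter function has norm at most $|\bl|$. Adding the two inequalities and using the last display,
\[
f_t(\uu)-f_t(\w)+\dd{\bl}{\gt_k(\uu)-\gt_k(\w)}\le U_{t,k}-U_{t+1,k}+V_{t,k}-V_{t,k+1}+\frac1{2\kappa}+|\bl|\tau.
\]
The dual update gives $(|\bl_{t,k+1}|-|\bl|)/\alpha=\dd{\bl}{\gt_k(\uu)-2\alpha\one}-|\bl|\tau$. Therefore
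\[
f_t(\uu)-f_t(\w)+\frac{|\bl_{t,k+1}|-|\bl|}\alpha\le U_{t,k}-U_{t+1,k}+V_{t,k}-V_{t,k+1}+\frac1{2\kappa}+\dd{\bl}{\gt_k(\w)-2\alpha\one}.
\]
Sum over the rectangle. The terms in $U$ telescope down the columns, and those in $V$ and $|\bl|$ telescope along the rows. Since $U_{1,k}\le\kappa/2$, $V_{t,1}=0$ and $|\bl_{t,1}|=\alpha$, the remaining constant is at most $M+K(\kappa/2+M/(2\kappa))\le2n+n\sqrt{2n}$.
\end{proof}

\begin{lemma}\label{lem:feas}
In each copy, with probability at least $1-3mne^{-\ell}$, we have $\frac1n\sum_{k=1}^n\gb^i(\uu_{t,k})\le17\alpha$ for all $t\le2n$ and $i\in[m]$.
\end{lemma}
\begin{proof}
Condition on $\pi$ and on the objectives of the epoch. Then $\gt_1,\dots,\gt_n$ are i.i.d.\ with mean $\gb$. By~\eqref{eq:causal}, $\uu_{t,k}$ and $\bl_{t,k}$ are predictable in $k$ for the filtration that they generate.

Take $M=2n$ and a fixed $\w\in\W$ in Lemma~\ref{lem:rect}. Then $X_K=6n^2+Y_K$ is a supermartingale. The double sum of objective differences is at least $-2n^2$, and $2n+n\sqrt{2n}\le4n^2$, so
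\[
X_K\ge\frac1\alpha\sum_t|\bl_{t,K+1}|\ge0.
\]
Also $X_0=6n^2\le e^\ell/m$. By (D), except with probability $e^{-\ell}$,
\begin{equation}\label{eq:dualbound}
|\bl_{t,k}|\le\frac\alpha m\,e^{2\ell}\qquad\text{for all }t\le2n,\ k\le n+1.
\end{equation}

Assume~\eqref{eq:dualbound}, fix a row $t$, and drop its index. We have $\tau_1=1$ and $\rho_1=\alpha$. For $k\ge2$ we have $\tau_k^2=1-\rho_{k-1}^2/\rho_k^2\le\ln(\rho_k^2/\rho_{k-1}^2)$. Thus
\[
\sum_k\tau_k^2\le1+\ln(ne^{4\ell})\le5\ell,\qquad\text{and so}\qquad\sum_k\tau_k\le\sqrt{5n\ell}=\sqrt5\,\alpha n.
\]
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, inequality~\eqref{eq:dualbound} also gives
\[
2\alpha^2n=2\ell\ \ge\ \ln\frac{\lambda^i_{n+1}}{\lambda_1^i}\ \ge\ \alpha\sum_k\big(\gt_k^i(\uu_k)-2\alpha-\tau_k\big)-9\alpha^2n.
\]
Hence $\sum_k\gt_k^i(\uu_k)\le(13+\sqrt5)\alpha n$.

Finally, apply (A) to each of the $2nm$ pairs $(t,i)$. Except with probability $2nme^{-\ell}$, all of them satisfy $\sum_k\gb^i(\uu_{t,k})\le\sum_k\gt_k^i(\uu_{t,k})+\sqrt2\,\alpha n$. The lemma follows because $13+\sqrt5+\sqrt2<17$.
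\end{proof}

\begin{lemma}\label{lem:reg}
Fix $M\le2n$ and let $R_M=\sum_{t\le M}f_t(\w_t)-\min_{\w\in\W}\sum_{t\le M}f_t(\w)$. For any number of copies, $\E R_M\le2+\sqrt{2n}$. If $N\ge n\ell$, then $R_M\le2+3\sqrt{2n}$ with probability at least $1-(N+1)e^{-\ell}$.
\end{lemma}
\begin{proof}
Condition throughout on the objectives of the epoch, and let $\w\in\W$ attain the minimum. For each copy define
\[
Q_K=\frac1n\sum_{t\le M}\sum_{k\le K}\big(f_t(\uu_{t,k})-f_t(\w)\big)\in[-2n,2n].
\]
By convexity, $R_M$ is at most the average of $Q_n$ over the copies. By Lemma~\ref{lem:rect}, $Q_K\le2+\sqrt{2n}+Y_K/n$ for all $K$. As in the preceding proof $\E Y_n\le0$, which gives the first claim.

For the second claim, let $A_k^i$ be the mean of $g_j^i(\w)$ over $j\in[2n]\setminus\{\pi(1),\dots,\pi(k-1)\}$. Let $\nu$ be the first $k\le n$ with $\max_iA_k^i>2\alpha$, and set $\nu=n+1$ if there is none. Given $\pi$, each $A_k^i$ is an average of more than $n$ independent variables in $[-1,1]$ with nonpositive mean. By (A),
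\begin{equation}\label{eq:nu}
\Pr(\nu\le n)\le mn\,e^{-2\alpha^2n}\le e^{-\ell}.
\end{equation}

Now condition instead on $S=(g_1,\dots,g_{2n})$. Given $S$ and $\pi(1),\dots,\pi(k-1)$, the event $\{k<\nu\}$ and the multipliers $\bl_{t,k}$ are determined, and $\gt_k^i(\w)$ has mean $A_k^i$. On $\{k<\nu\}$ this mean is at most $2\alpha$. It follows that $\E[Y_{\nu-1}\mid S]\le0$, and hence
\[
\E[Q_{\nu-1}\mid S]\le2+\sqrt{2n}.
\]
Given $S$, the values of $Q_{\nu-1}$ in the $N$ copies are i.i.d. By (A), except with probability $e^{-\ell}$, their average exceeds its conditional mean by at most $4n\sqrt{\ell/(2N)}\le2\sqrt{2n}$. By~\eqref{eq:nu}, except with probability $Ne^{-\ell}$, every copy has $\nu-1=n$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
In an epoch with $\alpha>1/6$, fact (B) gives $R_M\le\sqrt{2n}$, and $v(\w_t)\le1\le17\alpha$ holds trivially.

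In any other epoch, $1\le\ell\le n/36$, so $N+1\le n^2$. Apply Lemma~\ref{lem:feas} to all copies and Lemma~\ref{lem:reg} to all $M\le2n$. The total failure probability is at most
\[
\big(3mnN+2n(N+1)\big)e^{-\ell}\le5mn^3e^{-\ell}\le\frac\delta{2n}.
\]
These bounds sum to $\delta$ over $n=1,2,4,\dots$. Outside the failure events, every epoch has $R_M\le2+3\sqrt{2n}$ for all $M$, and by convexity $v(\w_t)\le17\alpha$ in each of its rounds.

Return to the original numbering of the rounds. If round $t$ lies in epoch $n$, then $t/4\le n<t/2$, so $\alpha^2\le16\ln(mt/\delta)/t$. This gives the violation bound, which is trivial for $t\le2$.

The regret up to round $T$ is at most $2$ plus the sum of the regrets within the epochs, because the minimum of a sum is at least the sum of the minima. With $n$ ranging over powers of two,
\[
\Reg_T\le2+\sum_{n:\,2n<T}\big(2+3\sqrt{2n}\big)\le2+(3+\sqrt2)(2+\sqrt2)\sqrt T\le18\sqrt T.
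\]
The first claim of Lemma~\ref{lem:reg} gives the same bound in expectation. Neither that claim nor Lemma~\ref{lem:feas} needs more than one copy.
\end{proof}

\subsection{Optimality of the Rates}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s_t^i\in\{-1,1\}$, for $t\in[T]$ and $i\in[m]$, be independent signs. Under $P_0$ they all have mean $0$. Under $P_i$ the signs with upper index $i$ have mean $a$, and the others have mean $0$. The likelihood ratios $J_i=\prod_t(1+as_t^i)$ satisfy $\E_0J_iJ_j=1$ for $i\ne j$, and $\E_0J_i^2=(1+a^2)^T\le m/(8\delta)$. Let $A$ be an event, possibly depending on the randomness of the algorithm. By the Cauchy--Schwarz inequality,
\[
\Big(\frac1m\sum_{i=1}^mP_i(A)\Big)^2\le P_0(A)\Big(1+\frac1{8\delta}\Big).
\]
Consequently
\begin{equation}\label{eq:test}
P_0(A)\le\delta\quad\Longrightarrow\quad P_i(A)\le1/2\ \text{ for some }i\in[m].
\end{equation}
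In all instances below, $f_t^0(w)=-w$ and $\gamma_i=0$. We write $\widehat w$ for the output.

(i) Take $f_t^i(w)=s_t^iw$ and suppose that $b<a/2\le1/2$. Under $P_0$ the optimum is $w=1$, so $A=\{\widehat w\le1/2\}$ has $P_0(A)\le\delta$. By~\eqref{eq:test}, under some $P_i$ the violation $a\widehat w$ exceeds $a/2$ with probability at least $1/2$. This is a contradiction.

(ii) Take $f_t^i(w)=2\zeta(2w-1)+s_t^i/2$. Assumption~\ref{ass:1} holds, and $w=0$ has margin $\zeta$ under all $m+1$ laws. Under each $P_i$ with $i\ge1$, feasibility is the event $A=\{\widehat w\le1/2-a/(8\zeta)\}$, so $P_i(A)>1/2$. By~\eqref{eq:test}, $P_0(A)>\delta$. Under $P_0$ the optimum is $w=1/2$, and therefore $b\ge a/(8\zeta)$.

(iii) Use the instances of (i) with $\widehat w=\frac1T\sum_tw_t$. Under $P_0$ the regret equals $T(1-\widehat w)\ge0$. Markov's inequality gives $P_0(\widehat w\le1/2)\le2T^{-1/4}=\delta$, and~\eqref{eq:test} completes the proof.
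\end{proof}

\subsection{Implementation Issues}
Both algorithms need the bounds $L,D,G$ and the confidence $\delta$. Only Algorithm~\ref{alg:1} needs the horizon. Neither estimates a dual solution or projects onto any set other than $\B$.

Algorithm~\ref{alg:1} stores no samples. It evaluates each sampled tuple at no more than $|\Theta|=O(\log T)$ points and keeps $O((d+m)\log T)$ numbers between rounds. It solves one linear program, with $O(\log T)$ variables and $m$ constraints besides those of the simplex.

Algorithm~\ref{alg:2} stores the past constraint functions. With $N=1$, round $t$ takes $O(t)$ evaluations of values and subgradients. This already gives the bound on every round's violation and the expected regret bound. The high-probability regret bound uses $O(t^2\log(mt/\delta))$ evaluations in round $t$, and the copies can run in parallel.

\section{Conclusion and Open Questions}\label{sec:conclusion}
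For stochastic convex optimization with $m$ thresholded objectives, the minimax error at confidence $1-\delta$ has order $\sqrt{\log(m/\delta)/T}$, with no condition on the feasible set beyond its being nonempty. When the objectives change obliviously, regret $O(\sqrt T)$ is compatible with near feasibility in every round, at an optimal rate that does not involve the dimension.

Two questions remain. We do not know whether either guarantee can be attained with a single subgradient evaluation per round. We also do not know whether Theorem~\ref{thm:3} extends to objectives chosen in response to the submitted solutions, since such objectives can carry information about the stored samples back into the grid.

\end{document}
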